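# The Deterministic Model Can Miss the Degrees of Freedom of Gaussian Multi-User Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-antenna users that have no direct links and exchange private messages through one full-duplex relay. The usual approach is to solve the linear deterministic model and then translate the solution to the Gaussian network with a bounded loss. We show that such a translation does not exist in general. Our examples have 14 users and reciprocal gains at only two strengths. In the first, the binary deterministic network carries $q$ bits per message, while the Gaussian network carries at most $\frac{125}{126}q+1$. In the second, the Gaussian network carries $q-o(q)$ bits per message, while the deterministic network carries at most $\frac{170}{171}q$. The upper bounds cover all codes, including nonlinear and adaptive ones. Both failures occur over every prime field $\mathbb F_p$, with at most $12p+12$ users. In the other direction, for $K$ users and $p>K$, the two capacity regions agree at high SNR to within a factor $1-\log K/\log p$.

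## I. Introduction

In a multi-way relay network, each user's own messages serve as side information. The relay can therefore forward sums of messages, and the uplink can compute these sums over the air. The deterministic model of Avestimehr, Diggavi and Tse [1] isolates this effect by replacing real addition with carry-free addition on signal levels.

The one-relay network seems an ideal setting for this model. Its uplink is a scalar multiple-access channel, its downlink is a scalar broadcast channel, and the model approximates each within a constant gap. We show that it does not approximate their combination.

### A. Related Work

Deterministic solutions have led to constant-gap results for the Gaussian two-way relay channel [3], the two-pair network [4], and the three-user Y-channel [5], [6]. Zewail, Mohasseb, Nafie and El Gamal [2] studied the deterministic network with four users and relay messages. They proposed an extension to any number of users, and suggested that lattice codes could play the role of their XORs in Gaussian channels.

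The deterministic model is known to fail in networks that contain a MIMO cut [1, Sec. II-E], [7]. In those examples, rounding the gains or discarding their phases changes the rank of a channel matrix, so the cut-set bounds already disagree. Gaussian interference channels can also be sensitive to the arithmetic of their gains [8]. Neither effect is present here: there is no MIMO cut, and our results hold for all gains of the prescribed magnitudes.

Dougherty, Freiling and Zeger [9] used the Fano and non-Fano configurations to show that *linear* network coding capacity depends on the characteristic of the field. For unrestricted codes, however, the capacity of a wired network does not depend on the alphabet [10]. We borrow their configurations and show that superposition at the relay makes the dependence survive for unrestricted codes.

Our converse is a quantitative relative of the argument that recovers a group from an exact matroid representation, as in Matúš [11]. It uses the conditional copy of Zhang and Yeung [12]. We also use a form of the unicast gadget of Dougherty and Zeger [13], the index coding view of the downlink [14], and linear computation codes [15].

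### B. Considered Scenarios and Contributions

We keep the topology and the private messages of [2], and increase the number of users. We prove that the deterministic model can both overestimate and underestimate the Gaussian capacity by an amount proportional to $\log\mathrm{SNR}$. To our knowledge, no unbounded gap was previously known for this class of networks.

Consequently, even an exact solution of the $K$-user deterministic problem posed in [2] would not give the Gaussian degrees of freedom. No other fixed prime field repairs the model for all $K$. A field that is large compared with $K$ does make the relative error small.

### C. Outline

Section II defines the two models, and Section III states the results. Section IV constructs the networks and their codes. Section V proves the upper bounds, and Section VI works through an example. Section VII treats other fields, and Section VIII concludes.

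## II. System Model

There are $K\ge2$ users and a relay, numbered $0$. Each node may send a private message to each other node. The messages are independent and uniform, and $W$ denotes all of them. In our examples the relay has no messages to send or decode.

All nodes are full duplex. Each channel input is an arbitrary function of the node's own messages and its past outputs. Rates are in bits per channel use, logarithms are binary, and the average error probability must tend to zero.

**Deterministic network.** Let $p$ be prime and let $\ell=(\ell_1,\dots,\ell_K)$ consist of positive integers. User $i$ writes symbols of $\mathbb F_p$ on the lowest $\ell_i$ uplink levels, and the relay receives the sum on each level. User $i$ hears the highest $\ell_i$ downlink levels. The model in [2] has $p=2$.

Write $\mathcal C_p(\ell)$ for the capacity region. For a positive integer $q$,
$$\mathcal C_p(q\ell)=q\,\mathcal C_p(\ell).\tag{1}$$
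Indeed, the larger network can run $q$ codes for the smaller one in parallel, and $q$ slots of the smaller one simulate one slot of the larger.

**Gaussian network.** With gains $h_i>0$, the outputs are
$$Y_0=\sum_{i=1}^K h_iX_i+N_0,\qquad Y_i=h_iX_0+N_i .$$
The noises are independent standard Gaussians, and each input has average power at most one. Write $\mathcal C_G$ for the capacity region.

The Gaussian network is *matched* to the deterministic one if $\ell_i=\lceil\log_p h_i\rceil$ for all $i$. For $p=2$, this is the usual rule $\ell_i=\lceil\frac12\log\mathrm{SNR}_i\rceil$.

A *traffic pattern* is a set of ordered pairs of users. Its symmetric capacity is the largest common rate of these messages when all other rates are zero. We denote it by $C_p$ in the deterministic network and by $C_G$ in the Gaussian network.

## III. Main Result

In all three theorems, $q$ is a positive integer, the Gaussian network is any matched one, and asymptotic statements refer to $q\to\infty$.

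**Theorem 1.** *There are two traffic patterns on 14 users, three strong and eleven weak, with the following properties.*

*(a) In the first, with binary gains $18q$ for the strong users and $17q$ for the weak users,*
$$C_2=q,\qquad C_G\le\tfrac{125}{126}\,q+1 .$$

*(b) In the second, with binary gains $19q$ and $18q$,*
$$C_2\le\tfrac{170}{171}\,q,\qquad C_G=q+o(q).$$

*The upper bounds remain valid for arbitrary downlink gains.*

**Theorem 2.** *For each prime $p$, there are a constant $c_p>0$ and two traffic patterns, each with at most $12p+12$ users and a fixed gain vector $\ell$, such that the following holds. With gains $q\ell$ over $\mathbb F_p$ and $\rho=q\log p$, the first pattern satisfies*
$$C_p=\rho,\qquad C_G\le(1-c_p)\rho+O_p(1),$$
*and the second satisfies*
$$C_p\le(1-c_p)\rho,\qquad C_G=\rho+o(\rho).$$

**Theorem 3.** *Fix $K$, a prime $p>K$, and positive integer gains $\ell$. Put $\eta=\log K/\log p$. For Gaussian networks matched to $q\ell$, with relay messages allowed,*
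$$(1-\eta-o(1))\,\mathcal C_p(q\ell)\ \subseteq\ \mathcal C_G\ \subseteq\ (1-\eta-o(1))^{-1}\,\mathcal C_p(q\ell).$$

## IV. Achievability

### A. The Networks

A *table* is a finite set $V$ of variables, including three distinguished ones $a,b,z$. Each variable $v$ has a set of parents $\mathrm{pa}(v)\subseteq V\setminus\{v\}$, written $v\leftarrow\mathrm{pa}(v)$. A set *generates* the table if all of $V$ is reached from it by repeatedly adding a variable whose parents are already present. Each table comes with a designated generating set, whose size we denote by $g$.

The network of a table has two users, $\mathsf S_v$ and $\mathsf T_v$, for each variable $v$. Its traffic is as follows.

- User $\mathsf S_v$ sends one message to $\mathsf T_v$. We call this message $v$.
- User $\mathsf T_v$ sends a message $W_{vu}$ to $\mathsf S_u$ for each $u\in\mathrm{pa}(v)$.

Let $M=|V|+\sum_v|\mathrm{pa}(v)|$ be the number of messages, and put $L=M-g$. The users $\mathsf S_a,\mathsf S_b,\mathsf S_z$ are strong, with gain $Lq$. All others are weak, with gain $(L-1)q$. We write $\rho=q\log p$ throughout.

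Theorem 1 uses the Fano table $\mathcal F$ and the non-Fano table $\mathcal N$:

| Variable | $z$ | $x$ | $y$ | $d$ | $a$ | $b$ | $c$ |
|---|---|---|---|---|---|---|---|
| Parents in $\mathcal F$ | $a,b$ | $b,c$ | $x,z$ | $a,x$ | $c,y$ | $d,y$ | $d,z$ |
| Parents in $\mathcal N$ | $a,b$ | $b,c$ | $a,c$ | $x,y,z$ | $d,x$ | $d,y$ | $d,z$ |

Both have the designated generating set $\{a,b,c\}$, so $g=3$. Thus $(M,L)=(21,18)$ for $\mathcal F$ and $(M,L)=(22,19)$ for $\mathcal N$.

We will need a few more generating sets. The set $\{d,y,z\}$ generates both tables. The sets $\{b,c,z\}$ and $\{a,x,z\}$ generate $\mathcal F$. The sets $\{c,d,y\}$ and $\{x,y,z\}$ generate $\mathcal N$.

### B. The Deterministic Scheme

Call a table *solvable over $\mathbb F_P$* if there are linear equations
$$v=\sum_{u\in\mathrm{pa}(v)}\mu_{vu}\,u,\qquad v\in V,$$
whose solution space has dimension $g$ and satisfies $z=a+b$.

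**Lemma 1.** *Suppose a table is solvable over $\mathbb F_P$, and $a,b,z$ together occur at least $g+1$ times as parents. Then its network over $\mathbb F_P$, with gains $L$ and $L-1$, carries one symbol per message per channel use.*

*Proof.* The forms $v-\sum_u\mu_{vu}u$ span a space of dimension $|V|-g$ that contains $z-a-b$. Choose a basis containing $z-a-b$, and add all the forms $W_{vu}-u$. This gives $L$ independent forms in the messages. Compute one on each uplink level. The form $z-a-b$ involves only strong users, so we place it on the highest level.

To decode $W_{vu}$, user $\mathsf S_u$ needs $W_{vu}-u$. To decode $v$, user $\mathsf T_v$ needs $v-\sum_u\mu_{vu}W_{vu}$. All these $M$ forms lie in the $L$-dimensional space known to the relay. The weak users need at most $M-(g+1)=L-1$ of them. In the next slot, the relay sends a basis of its space, chosen so that the first $L-1$ members suffice for the weak users. ∎

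For our two tables, take
$$z=a+b,\qquad x=b+c,\qquad y=a+c,\qquad d=a+b+c .$$
This solves $\mathcal F$ over $\mathbb F_2$, where $y=x+z$. It solves $\mathcal N$ over every odd prime field, where $d=(x+y+z)/2$. In each table, $a,b,z$ occur six times as parents. By Lemma 1 and (1), $C_2\ge q$ for $\mathcal F$.

### C. The Gaussian Scheme

**Lemma 2.** *Fix a prime $P$, positive integer gains $\ell$, and $0<\theta<1/\log(KP)$. If $\log h_i\ge\ell_i\rho-O(1)$ for all $i$, then $\theta\rho\,\mathcal C_P(\ell)\subseteq\mathcal C_G$ for all sufficiently large $\rho$.*

*Proof.* See Appendix A.

If Lemma 1 applies to a table over $\mathbb F_P$, then Lemma 2 gives
$$\liminf_{q\to\infty}\frac{C_G}{\rho}\ \ge\ \frac{\log P}{\log(KP)}.\tag{2}$$
Here $P$ need not equal $p$. For $\mathcal N$, we let $P\to\infty$ through odd primes and obtain $C_G\ge q-o(q)$.

## V. The Upper Bound Based on the Relay's View

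We condition on everything the relay has seen. This fixes all adaptive behavior, and the highest uplink levels then impose one additive relation on the three strong users. We show that this relation must carry substantial entropy. We then show that it cannot do so in the wrong characteristic.

### A. The Relay's View

Consider a code of length $n$ for the network of any table. Put $\kappa=0$ in the deterministic model and $\kappa=2\log(K+2)+3$ in the Gaussian model.

**Lemma 3.** *There are a random variable $\Gamma$ and random variables $\alpha,\beta,\zeta$, the latter taking values in $\mathbb F_p^{qn}$ in the deterministic model and in $\mathbb Z^n$ in the Gaussian model, such that:*

1. *All channel outputs of the users are functions of $\Gamma$.*
2. *Given $\Gamma$, the variables $\alpha,\beta,\zeta$ are functions of the messages $a,b,z$, respectively, and $\alpha+\beta+\zeta$ is constant.*
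3. *$I(W;\Gamma)\le n(L\rho+\kappa)$.*
4. *$I(W;\Gamma\mid b,z)\le n((L-1)\rho+\kappa)+I(a;\Gamma)+H(\alpha\mid\Gamma)$. The same holds with $(a,\alpha)$ and $(z,\zeta)$ exchanged.*

*Proof.* See Appendix B.

Take a sequence of codes with symmetric rate $R$ and vanishing error probability. Define
$$\bar H(\cdot)=\lim_{n\to\infty}\tfrac1nH(\cdot\mid\Gamma),$$
and define conditional entropies and mutual informations $\bar I$ accordingly. Only finitely many variables are used below, each with conditional entropy $O(n)$. We pass to a subsequence on which all the limits exist.

By Fano's inequality, $\bar H(W_{vu}\mid u)=0$ and $\bar H(v\mid (W_{vu})_{u})=0$. Hence $\bar H(W\mid V)=0$, and
$$\bar H(v)\le R,\qquad \bar H(v\mid\mathrm{pa}(v))=0 .\tag{3}$$
Define the slack $\delta=L\rho+\kappa-LR$, so that
$$R=\rho+\frac{\kappa-\delta}{L}.\tag{4}$$
By part 3 of Lemma 3, every generating set $A$ satisfies
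$$\bar H(A)=\bar H(V)\ge MR-L\rho-\kappa=gR-\delta .\tag{5}$$
Since $\bar H(V)\le gR$, we have $\delta\ge0$. Thus $C_p\le\rho$ and $C_G\le\rho+\kappa/L$ for every table. Together with Section IV, this proves the two equalities in Theorem 1.

The left side of part 4, divided by $n$, tends to $(M-2)R-\bar H(V\mid b,z)$. Also $I(a;\Gamma)/n\to R-\bar H(a)$. Substituting $M=L+g$ gives
$$\bar H(\alpha)\ \ge\ \rho-\delta-\big[R-\bar H(a)\big]-\big[\bar H(V\mid b,z)-(g-2)R\big].\tag{6}$$
The same holds with $(a,\alpha)$ and $(z,\zeta)$ exchanged.

### B. Recovering the Difference

**Lemma 4.** *For sets $A,B,E\subseteq V$ and further random variables $\gamma,r$,*
$$\bar H(\gamma\mid E,r)\le\bar H(\gamma\mid A,E,r)+\bar H(\gamma\mid B,E,r)+\bar I(A;B\mid E)+\bar I(r;V).$$

*Proof.* We have
$$\bar I(\gamma;B\mid E,r)\le\bar H(\gamma\mid A,E,r)+\bar I(A;B\mid E,r),$$
and
$$\bar I(A;B\mid E,r)\le\bar I(A;B\mid E)+\bar I(A;r\mid B,E)\le\bar I(A;B\mid E)+\bar I(r;V).$$
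Combine these and add $\bar H(\gamma\mid B,E,r)$ to both sides. ∎

The linear solution satisfies $a-b=y-x$. The next lemma shows that every nearly optimal code inherits a form of this identity.

**Lemma 5.** *For both $\mathcal F$ and $\mathcal N$, in either channel model,*
$$\bar H(\alpha-\beta\mid x,y)\le5\delta+2\bar H(a\mid c,y).$$

*Proof.* Draw a conditionally independent copy of the messages in $V$, given $(\Gamma,c,d,z)$. Mark the copy by primes, and put $r=y'$. The two copies share $z$, so
$$\alpha'+\beta'=\alpha+\beta .$$
Since $c\leftarrow(d,z)$ and $\{d,y,z\}$ generates, (3) and (5) give
$$\bar I(r;V)=\bar I(y;c,d,z)=\bar I(y;d,z)\le3R-(3R-\delta)=\delta.\tag{7}$$

In both tables, (3) gives
$$\bar H(a,c,y)\le2R,\quad \bar H(b,d\mid y)\le R,\quad \bar H(b,c,x)\le2R,\quad \bar H(a,d\mid x)\le R .$$
Since $\{a,b,c\}$ generates, it follows that
$$\bar I(a,c;b,d\mid y)\le\delta,\qquad \bar I(b,c;a,d\mid x)\le\delta.\tag{8}$$

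Put $e=\bar H(a\mid c,y)$. The copy has the same law as the original, so
$$\bar H(\alpha'\mid c,r)\le e,\qquad \bar H(\beta'\mid d,r)\le\bar H(b\mid d,y)=0 .$$

Now consider
$$\Delta=\alpha-\alpha'=\beta'-\beta,\qquad \Theta=\beta-\alpha'=\beta'-\alpha .$$
The two expressions for $\Delta$ give $\bar H(\Delta\mid a,c,r)\le e$ and $\bar H(\Delta\mid b,d,r)=0$. Those for $\Theta$ give $\bar H(\Theta\mid b,c,r)\le e$ and $\bar H(\Theta\mid a,d,r)=0$. By Lemma 4, (7) and (8),
$$\bar H(\Delta\mid y,r)\le e+2\delta,\qquad \bar H(\Theta\mid x,r)\le e+2\delta .$$
Since $\alpha-\beta=\Delta-\Theta$, we obtain $\bar H(\alpha-\beta\mid x,y,r)\le2e+4\delta$. Finally, $\alpha-\beta$ is a function of $V$ given $\Gamma$. Removing $r$ from the conditioning therefore costs at most $\bar I(r;V)\le\delta$. ∎

### C. The Gaussian Upper Bound

Consider $\mathcal F$ in the Gaussian model, with $\rho=q$. Here $\bar H(a\mid c,y)=0$ and $\bar H(y\mid x,z)=0$. Given $\Gamma$, the message $z$ determines $\alpha+\beta$. In $\mathbb Z^n$, the sum $\alpha+\beta$ and the difference $\alpha-\beta$ together determine $\alpha$. Lemma 5 therefore gives $\bar H(\alpha\mid x,z)\le5\delta$.

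Since $\{a,x,z\}$ generates, $\bar I(a;x,z)\le\bar H(a)-R+\delta$. Hence
$$\bar H(\alpha)\le6\delta-[R-\bar H(a)].$$
Since $\{b,c,z\}$ generates, $\bar H(V\mid b,z)\le R$, and (6) gives
$$\bar H(\alpha)\ge q-\delta-[R-\bar H(a)].$$
Thus $\delta\ge q/7$. With $L=18$ and $\kappa=11$, equation (4) gives $R\le\frac{125}{126}q+\frac{11}{18}$. This proves Theorem 1(a).

### D. The Deterministic Upper Bound

Consider $\mathcal N$ over $\mathbb F_2$. Since $\{c,d,y\}$ generates, $\bar H(c,y)\ge2R-\delta$. Also $\bar H(a,c,y)\le2R$, so $\bar H(a\mid c,y)\le\delta$. In characteristic two, $\alpha-\beta=\alpha+\beta$, which determines $\zeta$ given $\Gamma$. Lemma 5 therefore gives $\bar H(\zeta\mid x,y)\le7\delta$.

Since $\{x,y,z\}$ generates, $\bar I(z;x,y)\le\bar H(z)-R+\delta$. Hence
$$\bar H(\zeta)\le8\delta-[R-\bar H(z)].$$
Since $\bar H(V\mid a,b)\le R$, the version of (6) for $\zeta$ gives
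$$\bar H(\zeta)\ge q-\delta-[R-\bar H(z)].$$
Thus $\delta\ge q/9$. With $L=19$ and $\kappa=0$, equation (4) gives $R\le\frac{170}{171}q$.

Neither upper bound used the downlink gains. This completes the proof of Theorem 1. ∎

## VI. Numerical Example

Take $\mathcal F$ with $q=1$. The highest uplink level carries $a\oplus b\oplus z$. Three further levels carry
$$b\oplus c\oplus x,\qquad a\oplus x\oplus d,\qquad x\oplus z\oplus y,$$
and the remaining fourteen carry the bits $W_{vu}\oplus u$.

The relay obtains the other three parity checks of the table for free. For instance,
$$c\oplus d\oplus z=(a\oplus b\oplus z)\oplus(b\oplus c\oplus x)\oplus(a\oplus x\oplus d).$$
It can then form $c\oplus W_{cd}\oplus W_{cz}$, from which $\mathsf T_c$ decodes $c$. In total, 21 bits cross the relay on 18 levels.

Scaling the gains by $q$ gives $q$ bits per message. The Gaussian bound stated in Theorem 1(a) falls below this only for $q>126$. The theorem thus concerns degrees of freedom, and does not predict a loss at practical SNRs.

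## VII. Towards Larger Fields

### A. Every Prime Field Fails

We prove Theorem 2 using a version of the Reid geometry, which forces characteristic $p$ as the Fano plane forces characteristic two.

**The tables.** The *core* variables are $a,b,z,w_0,\dots,w_{2p}$. Put $o_j=z$ for even $j$ and $o_j=b$ for odd $j$. Set
$$z\leftarrow(a,b),\qquad b\leftarrow(a,z),\qquad w_{j+1}\leftarrow(w_j,o_j)\quad(0\le j<2p).$$
In the *closed* table, $w_0\leftarrow w_{2p}$. In the *open* table, $w_0\leftarrow(w_{2p},a)$.

Let $Q_1,\dots,Q_m$ list the pair $(b,z)$ and the pairs $(w_j,w_{j+2})$ for $0\le j\le2p-2$. In the open table, include $(w_0,w_{2p})$ as well. Add variables $u_l,k_l$ for $1\le l\le m$, with
$$u_1\leftarrow(k_1,a),\qquad u_l\leftarrow(k_l,u_{l-1},k_{l-1})\quad(l\ge2),$$
$$k_l\leftarrow(u_l,Q_l),\qquad a\leftarrow(u_m,k_m).$$
The designated generating set is $\{a,b,w_0,k_1,\dots,k_m\}$, so $g=m+3$. Since $m\le2p+1$, there are at most $6p+6$ variables and $12p+12$ users.

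**Achievability.** Take
$$z=a+b,\qquad w_{2i}=w_0+ia,\qquad w_{2i+1}=w_0+ia+z,\qquad u_l=k_l+a .$$
This solves the closed table over $\mathbb F_p$, and the open table over every $\mathbb F_P$ with $P\ne p$. The variables $a,b,z$ occur at least $2p+7\ge g+1$ times as parents. Lemma 1, (2) and the bound $\delta\ge0$ now give the two equalities in Theorem 2.

**Forced relations.** Constants in $O(\delta)$ may depend on $p$. Write $A\Rightarrow B$ if $\bar H(B\mid A)=O(\delta)$.

Let $V_0$ be the core and let $\mathcal K=\{k_1,\dots,k_m\}$. For each $j$, either of the triples $(a,b,w_j)$ and $(a,z,w_j)$ determines $V_0$. By (3) and (5),
$$\bar H(V_0)\ge3R-\delta,\qquad \bar I(V_0;\mathcal K)\le\delta,\qquad \bar H(k_l\mid V_0,\mathcal K\setminus\{k_l\})\ge R-\delta .$$
The pair $(u_l,\mathcal K)$ determines $a$, and $(u_l,Q_l)$ determines $k_l$. Therefore
$$\begin{aligned}\bar H(a\mid Q_l,\mathcal K)&\le\bar H(u_l\mid Q_l,\mathcal K)\\&=\bar H(u_l\mid Q_l,\mathcal K\setminus\{k_l\})-\bar H(k_l\mid Q_l,\mathcal K\setminus\{k_l\})\le\delta .\end{aligned}$$
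Removing $\mathcal K$ from the conditioning costs at most $\delta$. Hence $Q_l\Rightarrow a$ for every $l$.

Call a triple $A\subseteq V_0$ a *basis* if $A\Rightarrow V_0$. Any $i$ members of a basis have joint entropy $iR-O(\delta)$.

The triple $(w_0,w_1,b)$ is a basis, because it gives $w_2$ and then $a$. Since $\bar H(w_0,w_1,z)\le2R$, it follows that $(w_0,w_1)\Rightarrow z$. So $(w_0,w_1,w_2)$ is a basis too. Using also $\bar H(w_1,w_2,b)\le2R$, we get
$$(w_1,w_2)\Rightarrow b,\qquad \bar I(w_2;w_0,w_1,z)=O(\delta).\tag{9}$$

**Propagation.** Draw a conditionally independent copy given $(\Gamma,w_0,w_1,z)$, and put $r=w_2'$. Then $\alpha'+\beta'=\alpha+\beta$, and $\bar I(r;V)=O(\delta)$ by (9). Define
$$\gamma_0=-\alpha',\qquad \gamma_1=\beta',\qquad \gamma_{j+2}=\gamma_j+\alpha .$$
The difference $\gamma_{j+1}-\gamma_j$ equals $\alpha+\beta$ for even $j$ and $-\beta$ for odd $j$. In either case it is a function of $o_j$ given $\Gamma$. We claim that
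$$(w_j,r)\Rightarrow\gamma_j\qquad(0\le j\le2p).\tag{10}$$

For $j=0$ and $j=1$, apply $(w_0,w_2)\Rightarrow a$ and $(w_1,w_2)\Rightarrow b$ to the copy.

Suppose (10) holds for $j$ and $j+1$. Put $A=\{w_j,a\}$, $B=\{w_{j+1},o_{j+1}\}$ and $E=\{w_{j+2}\}$. Then $(A,r)\Rightarrow\gamma_{j+2}$ and $(B,r)\Rightarrow\gamma_{j+2}$. Moreover,
$$\bar H(A,E)\le2R+O(\delta),\quad \bar H(B,E)\le2R,\quad \bar H(E)\ge R-\delta,\quad \bar H(A,B,E)\ge3R-\delta .$$
Thus $\bar I(A;B\mid E)=O(\delta)$, and Lemma 4 gives (10) for $j+2$.

**The two upper bounds.** We use $\gamma_{2p}=\gamma_0+p\alpha$.

For the closed table in the Gaussian model, $w_{2p}$ determines $w_0$. By (10), $(w_{2p},r)\Rightarrow p\alpha$, and $p\alpha$ determines $\alpha$ in $\mathbb Z^n$. Since $(a,b,w_{2p})$ is a basis,
$$\bar I(a;w_{2p},r)\le\bar I(a;w_{2p})+\bar I(r;V)=O(\delta).$$
Hence $\bar H(\alpha)=O(\delta)$.

For the open table over $\mathbb F_p$, we have $\gamma_{2p}=\gamma_0=-\alpha'$. The triple $(w_0,w_{2p},b)$ is a basis, so $\bar I(w_0;w_{2p})=O(\delta)$. Lemma 4, with $A=\{w_0\}$, $B=\{w_{2p}\}$ and $E=\emptyset$, gives $r\Rightarrow\alpha'$. Equivalently, $w_2\Rightarrow\alpha$. Since $(a,b,w_2)$ is a basis, again $\bar H(\alpha)=O(\delta)$.

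In both cases, $\bar H(a)\ge R-\delta$, and $(b,z)\Rightarrow a$ gives $\bar H(V\mid b,z)\le(g-2)R+O(\delta)$. So (6) yields $\bar H(\alpha)\ge\rho-O(\delta)$. Therefore $\rho=O(\delta)$, and (4) proves Theorem 2. ∎

### B. Large Fields Are Nearly Accurate

**Lemma 6.** *Under the hypotheses of Theorem 3,*
$$\mathcal C_G\subseteq\Big(\frac{q}{1-\eta}+O_K(1)\Big)\,\mathcal C_p(\ell).$$

*Proof.* See Appendix C.

With (1), this gives the second inclusion of Theorem 3. For the first, apply Lemma 2 with $P=p$, and note that $\log p/\log(Kp)=1/(1+\eta)\ge1-\eta$. ∎

## VIII. Conclusions

With 14 users, the binary deterministic relay network and its Gaussian counterpart can have different degrees of freedom, in either direction. The cause is the characteristic of the addition that the uplink performs. It persists under nonlinear coding and under any cooperation that the users can arrange through the relay.

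The same examples limit what can be proved inside the deterministic model. With identical level counts, $\mathcal N$ carries $q$ symbols per message over $\mathbb F_3$ and at most $\frac{170}{171}q$ over $\mathbb F_2$. Thus no outer bound that holds unchanged over all fields, as genie-aided bounds do, gives the binary capacity region for every $K$.

We do not claim that 14 users or our constants are optimal. Our proof needs two different uplink strengths, and it leaves open whether a gap can occur for adaptive codes when all gains are equal.

## Appendix A: Proof of Lemma 2

**Parallel copies.** We use the following observation here and in Appendix C. Fix a code of length $n$, rates $R_{ij}$ and error probability $\varepsilon_0$ for one network. Suppose that a second network can run many independent copies of this code, with a simulation failure probability that tends to zero as the number of copies grows.

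Under uniform inputs, each message and its estimate have mutual information at least $(1-\varepsilon_0)nR_{ij}-1$. Apply independent random outer codes to the messages, across the copies. Averaged over the codebooks, each message sees a memoryless channel, so this many bits per copy are achievable. Letting $n\to\infty$ and $\varepsilon_0\to0$ transfers the original rates, scaled by the speed of the simulation. Any shared randomness can be fixed at the end.

**One slot.** Fix $\varepsilon>0$, and choose $D$ with $\Pr(|N_0|\ge D/4)\le\varepsilon$. Put $B=KP$. Let $s$ be the largest integer such that $DB^{s\ell_i}\le h_i$ for all $i$. Then $s\ge\rho/\log B-O(1)$. Identify $\mathbb F_P$ with $\{0,\dots,P-1\}$.

To send symbols $\xi_{i,j}$ on $s\ell_i$ levels, user $i$ transmits
$$X_i=\frac{D}{h_i}\sum_{j=0}^{s\ell_i-1}\xi_{i,j}B^j\in[0,1].$$
Each digit sum is less than $B$, so there are no carries. If $|N_0|<D/4$, the relay recovers every digit sum by rounding $Y_0/D$. It then reduces these sums modulo $P$.

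On the downlink, the relay sends $X_0=\sum_{j\ge1}\xi_jB^{-j}\in[0,\frac12)$. The number $B^{s\ell_i}X_0$ is an integer holding the first $s\ell_i$ digits, plus a remainder in $[0,\frac12)$. If $|N_i|<D/4$, user $i$ recovers that integer by rounding $B^{s\ell_i}Y_i/h_i-\frac14$.

**Removing the errors.** By the Gilbert–Varshamov bound, there are arbitrarily long linear codes over $\mathbb F_P$ of rate at least $1-\varepsilon'$ that correct a fraction $2\varepsilon$ of errors, where $\varepsilon'\to0$ as $\varepsilon\to0$. Use the same code across time on every level and at every node. Sums of codewords are codewords, so all nodes decode correctly with probability tending to one.

The Gaussian network thus runs parallel copies of the deterministic network with gains $\ell$, at a speed of at least $s(1-\varepsilon')$ deterministic slots per Gaussian slot. For small $\varepsilon$ and large $\rho$, this exceeds $\theta\rho$. ∎

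## Appendix B: Proof of Lemma 3

Put $\lambda=(L-1)\rho$, and let $t$ index time.

In the deterministic model, let $\alpha_t,\beta_t,\zeta_t$ be the contributions of the three strong users to the highest $q$ uplink levels. Let $\Omega$ be constant.

In the Gaussian model, let $\alpha_t=\lfloor2^{-\lambda}h_iX_{i,t}\rfloor$ for $i=\mathsf S_a$, and define $\beta_t,\zeta_t$ likewise. Let $\Omega$ consist of all the downlink noises. It is independent of $W$ and of the uplink noise.

In both models, set
$$\sigma_t=\alpha_t+\beta_t+\zeta_t,\qquad \Gamma_t=(Y_{0,t},\sigma_t),\qquad \Gamma=(\Omega,\Gamma_1,\dots,\Gamma_n).$$
Let $\alpha=(\alpha_1,\dots,\alpha_n)$, and similarly for $\beta$ and $\zeta$. The users' outputs are functions of $\Omega$ and the relay's outputs. Each user's input at time $t$ is a function of its own messages and $(\Omega,\Gamma^{t-1})$. This proves parts 1 and 2.

**Part 3.** In the deterministic model, $\sigma_t$ is part of $Y_{0,t}$, which has entropy at most $L\rho$.

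In the Gaussian model, write
$$Y_{0,t}=2^\lambda(\sigma_t+U_t)+N_{0,t}.$$
Weak users have $h_i\le2^\lambda$, so $|U_t|\le3+\sum_{i\text{ weak}}|X_{i,t}|$. By Minkowski's inequality,
$$\frac1n\sum_t\mathbb E\,U_t^2\le K^2.\tag{11}$$
All gains are at most $2^{L\rho}$, so the Gaussian maximum-entropy bound gives
$$I(W;Y_0^n\mid\Omega)\le\tfrac n2\log(1+K^22^{2L\rho})\le n\big(L\rho+\log(K+1)\big).$$
The integers $\lfloor2^{-\lambda}Y_{0,t}\rfloor-\sigma_t=\lfloor U_t+2^{-\lambda}N_{0,t}\rfloor$ have time-averaged second moment at most $(K+2)^2$. An integer variable with second moment $\nu$ has entropy at most $\frac12\log(2\pi e(\nu+\frac1{12}))$. By concavity,
$$H(\sigma^n\mid Y_0^n)\le n\big(\log(K+2)+3\big).$$
Adding the last two displayed bounds proves part 3.

**Part 4.** Let $\Pi_t=(\Omega,\Gamma^{t-1},\alpha^{t-1})$. The chain rule gives
$$\begin{aligned}I(W;\Gamma\mid b,z)&\le I(W;\Gamma,\alpha\mid b,z)\\&\le\sum_tH(\alpha_t\mid\Pi_t)+\sum_tI(W;\Gamma_t\mid\Pi_t,\alpha_t,b,z).\end{aligned}$$
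Since $\alpha_t$ is a function of $(a,\Pi_t)$, the first sum equals
$$\sum_tI(a;\alpha_t\mid\Pi_t)\le I(a;\Gamma,\alpha)=I(a;\Gamma)+H(\alpha\mid\Gamma).$$

In the second sum, the conditioning determines $\sigma_t$. In the deterministic model, only the lowest $(L-1)q$ levels remain unknown, so the sum is at most $n\lambda$.

In the Gaussian model, only $2^\lambda U_t+N_{0,t}$ remains unknown. Here $(W,\Pi_t)$ determines $U_t$ and is independent of $N_{0,t}$. By (11), the sum is at most
$$\tfrac n2\log(1+K^22^{2\lambda})\le n(\lambda+\kappa).$$
The argument is symmetric in the three strong users. ∎

## Appendix C: Proof of Lemma 6

We use the strong functional representation lemma of Li and El Gamal [16]. For real random variables $X,Y$ with $I=I(X;Y)<\infty$, it provides a variable $Z$, independent of $X$, such that $Y$ is a function of $(X,Z)$ and
$$H(Y\mid Z)\le I+\log(I+1)+4 .$$
Suppose a node holds a random $\phi\in[0,1)$. Using fresh shared randomness, it can therefore give another node an exact sample of $\phi$ plus independent Gaussian noise of variance $1/K$ or $1$. The expected description length is $O_K(1)$ bits.

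Put $B=\lceil p/K\rceil\ge2$ and $s=\lceil q\log p/\log B\rceil$. Then
$$K(B-1)<p,\qquad h_i\le B^{s\ell_i},\qquad s\le\frac q{1-\eta}+1 .$$
Fix a Gaussian code. We simulate each of its slots by $s$ slots of the deterministic network with gains $\ell$, together with some side bits.

**Uplink.** User $i$ writes
$$h_iX_i=B^{s\ell_i}J_i+G_i+\phi_i,$$
where $J_i\in\mathbb Z$, $G_i\in\{0,\dots,B^{s\ell_i}-1\}$ and $\phi_i\in[0,1)$. It places the base-$B$ digits of $G_i$ on its $s\ell_i$ levels. No digit sum reaches $p$, so the relay learns the integer $\sum_iG_i$.

The user sends $J_i$ with $O(1+|X_i|)$ side bits. With further side bits, it conveys $\phi_i$ plus noise of variance $1/K$. Adding these pieces, the relay obtains $\sum_ih_iX_i$ plus independent noise of variance one.

**Downlink.** The relay sends the base-$B$ digits of the fractional part of $X_0$, and user $i$ hears the first $s\ell_i$ of them. It sends $\lfloor X_0\rfloor$ as side bits. User $i$ now knows $h_iX_0$ up to a remainder in $[0,1)$. With further side bits, the relay conveys this remainder plus noise of variance one.

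**Cost.** By induction over time, all simulated inputs and outputs have exactly their Gaussian joint law. By the power constraints, the expected number of side bits per Gaussian slot, averaged over time, is $O_K(1)$. Since every $\ell_i\ge1$, each side bit needs at most one extra deterministic slot.

Run many copies in parallel. By the law of large numbers, a fixed schedule accommodates all the descriptions with probability tending to one. Each Gaussian slot then costs $s+O_K(1)$ deterministic slots. The observation at the start of Appendix A completes the proof. ∎
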